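\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\D{\mathbb D}
\def\T{\mathbb T}
\def\eps{\varepsilon}
\DeclareMathOperator{\cp}{cap}
\numberwithin{equation}{section}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Pn}[Tm]{Proposition}
\title[``Wrong'' side interpolation within a tolerance]
{``Wrong'' side interpolation within a tolerance by positive real
functions of least degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Alpay and Lewkowicz showed that any data at $m$ nodes in the open
{\em left} half plane, closed under conjugation, are interpolated by a
positive real function of degree at most $m$. We ask what degree is needed
if the values are only to be matched within chordal distance $\eps$. Let the
nodes range over a compact subset $K$ of this half plane, symmetric about
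the real axis and of positive Green capacity. We prove that the worst case
degree is
\[
\min\left\{m,~\tfrac m2+\tfrac12\cp(K)\log\tfrac1\eps\right\}
+o\left(\log\tfrac1\eps\right)
\]
as $\eps\to0$, uniformly in $m$. When $K$ is a real interval and
$\frac{m-1}2\leq n<m$, we determine the worst case error in degree $n$ up to
a factor $O(\log^2(2n+3-m))$.
\end{abstract}
\maketitle

\section{Introduction}

{\bf Problem Formulation}
\vskip 0.2cm

Let $\C_l$ and $\C_r$ be the open left and right half planes. A real
rational function $f$ is {\em positive real} if ${\rm Re}\,f\geq0$ in
$\C_r$. By a {\em data set} we mean distinct nodes $x_1,\ldots,x_m$ and
values $y_1,\ldots,y_m\in\C$, the set of pairs $(x_j,y_j)$ being closed under
conjugation. Alpay and Lewkowicz \cite{AL} proved that when the nodes lie in
$\C_l$, the equations $f(x_j)=y_j$ always have a positive real solution of
degree at most $m$.

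This bound cannot be lowered: if all $y_j=-1$, then $f+1$ has $m$ zeros and
does not vanish identically. Yet a function of degree $m$ has $2m+1$
parameters, about twice the number of conditions. We ask how much of this
excess survives when a small error is allowed.

Since the values are unbounded, errors are measured in the chordal metric
\[
\chi(u,v)=\frac{|u-v|}{\sqrt{1+|u|^2}\sqrt{1+|v|^2}}~,
\]
extended to $\infty$ by continuity. Like the family of positive real
functions, it is invariant under inversion. Throughout, $K\subset\C_l$ is
compact and symmetric about $\R$. Put
\[
E_n(m,K)=\sup~\inf_f~\max_j~\chi\left(f(x_j),y_j\right),
\]
where the supremum is over data sets with at most $m$ nodes, all in $K$, and
the infimum is over positive real $f$ of degree at most $n$. The problem is
to find
\[
D(m,\eps,K)=\min\{n~:~E_n(m,K)\leq\eps\}.
\]

Earlier work may be sorted by the constraint on $f$ and the location of the
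data.
\vskip 0.2cm

\noindent
If $f$ is unconstrained, the least degree of an interpolating function is
found by linear algebra and is generically $\lfloor m/2\rfloor$, see
\cite{ABKW}. Stable interpolating functions are constructed in \cite{AA}.
\vskip 0.2cm

\noindent
If $f$ is positive real and the nodes are in $\C_r$, solvability is decided
by the Pick matrix, see \cite{BGR}, \cite{YS}, and \cite{BGL} for solutions
of bounded degree. For approximation on the imaginary axis see \cite{Iv},
\cite{Kn}. In both settings a value in $\C_l$ cannot be approached, whatever
the degree.
\vskip 0.2cm

\noindent
If the nodes are in $\C_l$, the best published bound known to us for
arbitrary data is $D\leq m$, from \cite{AL}.
\vskip 0.2cm

Our answer involves the classical quantities
\[
\beta_N(K)=\min_d~\max_{s\in K}\left|\frac{d(s)}{d(-s)}\right|,
\]
where $d$ runs over the real polynomials of degree at most $N$ with all zeros
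in $\C_l$. Thus $d(s)/d(-s)$ is a real Blaschke product of $\C_l$. Let
$\cp(K)$ be the Green capacity of $K$ in $\C_l$. If it is positive, then
\begin{equation}\label{eq:cap}
\beta_N(K)\geq\rho^N,\qquad\lim_{N\to\infty}\beta_N(K)^{1/N}=\rho,
\qquad\rho:=e^{-1/\cp(K)}.
\end{equation}
For complex Blaschke products see \cite{FM}, \cite{Wi}. The real case follows
on replacing $B(s)$ by $B(s)\overline{B(\bar s)}$.
\vskip 0.2cm

{\em We show that for $N=2n+1-m\geq0$,
\[
E_n(m,K)\leq C_K\log^2(N+2)~\beta_N(K),
\]
with $C_K$ depending only on $K$ (Theorem \ref{Tm:upper}). For a real interval
and $n<m$ we show that $E_n(m,K)\geq\beta_N(K)/18$ (Theorem
\ref{Tm:interval}). For every $K$ of positive capacity we obtain
\begin{equation}\label{eq:main}
D(m,\eps,K)=\min\left\{m,~\frac m2+\frac{\cp(K)}2\log\frac1\eps\right\}
+o\left(\log\frac1\eps\right)
\end{equation}
as $\eps\to0$, uniformly in $m$ (Theorem \ref{Tm:degree}).}
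\vskip 0.2cm

\noindent
In particular, for fixed $K$ and $\eps$, degree $\frac m2+O(1)$ suffices for
{\em all} data.
\vskip 0.2cm

\noindent
The upper bound comes from counting poles. After a Cayley transformation, we
perturb the data by the values of an analytic function, and interpolate the
result by a function of degree at most $m$ which is bounded on a circle
around the nodes. If for generic perturbations this function has at most $n$
poles inside the circle, a fixed point argument makes its analytic part
cancel the perturbation. Otherwise one such function has at most $m-n-1$
poles outside. Its mirror image then encodes the data with $N$ degrees to
spare, and these are spent on positivity.
\vskip 0.2cm

\noindent
Several ingredients are borrowed. The auxiliary function is a standard
solution of the Takagi problem, see \cite{AAK}, \cite[Chapter 19]{BGR}.
Mirror image data were used in \cite{AA}, \cite{YS}. Discarding the analytic
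part of a meromorphic solution is the method of \cite{Gl}, \cite{Tr}.
Enforcing positivity by a large term which does not disturb the nodes is the
idea of \cite{AL}. The lower bounds use Fekete type points, and Zolotarev's
functions as a means of estimating singular values, as in \cite{BT}.
\vskip 0.2cm

\noindent
Section 2 has five steps. Step 1 moves the problem to the disk, and Step 2
constructs the auxiliary function. Steps 3 and 4 treat the two alternatives.
Step 5 gives the lower bounds. Examples and remarks are in Section 3.

\section{A Recipe, and its Optimality}

\subsection{Step 1: Passing to the disk}

Let $\D$ be the open unit disk and $\T$ its boundary. Put
\[
z=\frac{1+s}{1-s}~,\qquad S(z)=\frac{f(s)-1}{f(s)+1}~.
\]
Then $f$ is positive real if and only if $S$ is {\em admissible}, meaning
that $S$ is real rational, $S\not\equiv1$, and $|S(z)|\leq1$ for
$1\leq|z|\leq\infty$. Degrees and chordal distances between values are
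preserved. The set $K$ becomes $\hat K\subset\D$, and the data become
$z_j\in\hat K$ and $\alpha_j=\frac{y_j-1}{y_j+1}$.

For non-zero $V,V'\in\C^2$, the chordal distance between $V_1/V_2$ and
$V_1'/V_2'$ equals ${\rm dist}(V,\C V')/\|V\|$. Hence
\begin{equation}\label{eq:chi}
\chi\left(\frac{V_1}{V_2},\frac{V_1'}{V_2'}\right)\leq\frac{\|V-V'\|}{\|V\|}~.
\end{equation}

Fix an integer $N\geq0$ and set
\begin{equation}\label{eq:param}
r=\max_{z\in\hat K}|z|,\qquad\delta=\frac{1-r}{8(N+1)}~,\qquad R=1-\delta,
\qquad\Lambda=\log\frac1\delta>2.
\end{equation}
The circle $\T_R=\{|z|=R\}$ is at distance at least $\delta$ from both
$\hat K$ and $\T$.

\begin{La}\label{La:B}
There is a real Blaschke product $B$ of $\D$, of degree at most $N$, with
$|B|\leq\beta_N(K)$ on $\hat K$ and $|B|\geq\frac34$ on $\T_R$.
\end{La}

{\bf Proof :}\quad
Take an extremal product, and replace each zero $u$ with $|u|>r$ by $ru/|u|$.
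This is the hyperbolic nearest point projection onto the convex set
$\{|z|\leq r\}$, so it does not increase $|B|$ on that set. On $\T_R$ each
factor now has modulus at least
\[
\frac{R-r}{1-Rr}=1-\frac{\delta(1+r)}{1-Rr}\geq1-\frac1{4(N+1)}~,
\]
and there are at most $N$ factors.\qed
\vskip 0.2cm

Let $\|\cdot\|_p$ refer to normalized arc length on $\T_R$, and let $H^p_R$
be the Hardy space of $|z|<R$. For $\Phi\in L^1(\T_R)$ put
\[
\Phi_\pm(z)=\pm\frac1{2\pi i}\int_{\T_R}\frac{\Phi(\zeta)}{\zeta-z}\,d\zeta,
\]
with $\Phi_+$ defined for $|z|<R$ and $\Phi_-$ for $|z|>R$. Suppose that
$d\,\Phi\in H^1_R$ for a polynomial $d$ with all zeros in $|z|<R$. Then
$\Phi_-$ is the sum of the principal parts of $\Phi$. It thus extends to a
rational function with denominator $d$, vanishing at $\infty$, and
$\Phi=\Phi_++\Phi_-$ in $|z|<R$.

\begin{La}\label{La:Cauchy}
There is an absolute constant $A\geq1$ so that, with $\gamma:=1/(A\Lambda)$,
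\begin{itemize}
\item[(i)] $|\Phi_\pm(z)|\leq\gamma^{-1}\|\Phi\|_\Lambda$ for $|z|\leq R-\delta$
and $|z|\geq1$, respectively;
\item[(ii)] $\|\Phi_+\|_\Lambda\leq\gamma^{-1}\|\Phi\|_\Lambda$.
\end{itemize}
Item (i) also holds for $\C^2$-valued $\Phi$.
\end{La}

{\bf Proof :}\quad
We have $|\zeta-z|\geq\max(\delta,c\,\theta)$, where $\theta\in[0,\pi]$ is
the angle between $\zeta$ and $z$ and $c>0$ is absolute. So the kernel
$\zeta/(\zeta-z)$ has $L^1$ norm at most $A_0\Lambda$, with $A_0\geq1$
absolute, and $L^\infty$ norm at most $1/\delta$. Its norm for the exponent
conjugate to $\Lambda$ is therefore at most
$\delta^{-1/\Lambda}A_0\Lambda=eA_0\Lambda$, and (i) follows from H\"older's
inequality. Item (ii) is the theorem of M.~Riesz that for $p\geq2$ the
analytic projection has norm $O(p)$ on $L^p$, see \cite[Chapter III]{Ga}.\qed

\subsection{Step 2: An interpolating function which depends continuously on
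the values}

Let $\zeta_1,\ldots,\zeta_m\in\D$ be distinct and closed under conjugation.
Let $\mathcal E$ be the real vector space of those $w\in\C^m$ for which
$\zeta_k=\bar\zeta_j$ implies $w_k=\bar w_j$. Write
$F^\sharp(z)=\overline{F(1/\bar z)}$.

The formula in the next proof is classical. What we need is its continuity at
the points where the Pick matrix is singular.

\begin{La}\label{La:F}
To each $w\in\mathcal E$ one can assign a real rational function $F_w$, of
degree at most $m$, so that the following hold.
\begin{itemize}
\item[(i)] $|F_w|\leq1$ on $\T$.
\item[(ii)] The map $w\mapsto F_w$ is continuous from $\mathcal E$ to $L^1(\T)$.
\item[(iii)] For $w$ in a dense subset of $\mathcal E$, whose elements will be
called {\rm regular},
\[
F_w(\zeta_j)=w_j\neq0,\qquad F_w^\sharp(\zeta_j)=\frac1{w_j}~,
\qquad j=1,\ldots,m.
\]
\end{itemize}
\end{La}

{\bf Proof :}\quad
Let
\[
P=\left(\frac{1-w_j\bar w_k}{1-\zeta_j\bar\zeta_k}\right)_{j,k=1}^m,
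\qquad g=\left(\frac{w_j}{1-\zeta_j}\right)_{j=1}^m.
\]
The system $Pc=\tau g$ has a non-zero solution $(\tau,c)\in\C\times\C^m$.
With any such solution associate
\[
v(z)=\begin{pmatrix}0\\ \tau\end{pmatrix}
+\sum_{k=1}^m\frac{(1-z)c_k}{1-z\bar\zeta_k}
\begin{pmatrix}1\\ \bar w_k\end{pmatrix}\not\equiv0.
\]
The system says exactly that $v_1(\zeta_j)=w_jv_2(\zeta_j)$ for all $j$.
Moreover,
\begin{equation}\label{eq:sharp}
v^\sharp(z)=\begin{pmatrix}0\\ \bar\tau\end{pmatrix}
+\sum_{k=1}^m\frac{(z-1)\bar c_k}{z-\zeta_k}
\begin{pmatrix}1\\ w_k\end{pmatrix}.
\end{equation}
Let $u$ be associated with a second solution $(\tau',c')$. The function
$H=v_2u_2^\sharp-v_1u_1^\sharp$ has no poles in $\overline\D$, since its
residue at $\zeta_j$ is a multiple of $w_jv_2(\zeta_j)-v_1(\zeta_j)$.
Exchanging $u$ and $v$, the same is true of $H^\sharp$. Hence $H$ is
constant, and evaluation at $z=1$ gives
\begin{equation}\label{eq:pair}
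v_2u_2^\sharp-v_1u_1^\sharp\equiv\tau\overline{\tau'}.
\end{equation}
In particular $|v_2|^2-|v_1|^2=|\tau|^2$ on $\T$. So $v_2\not\equiv0$, and
$F_w:=v_1/v_2$ has degree at most $m$ and satisfies (i).

This ratio does not depend on the solution chosen. If $P$ is invertible, all
solutions are proportional. If $P$ is singular, fix a solution with
$\tau'=0$. Then $|u_1|=|u_2|$ on $\T$, so $u_1\not\equiv0$, and Eq.
\eqref{eq:pair} gives $v_1/v_2=u_2^\sharp/u_1^\sharp$ for every $v$. Since
$\overline{v(\bar z)}$ is also associated with a solution, $F_w$ is real.

(ii) Let $w^{(i)}\to w$, and choose solutions of unit norm. Every subsequence
has a further subsequence along which they converge to a non-zero solution
for $w$. Along it, $F_{w^{(i)}}\to F_w$ at all but finitely many points of
$\T$, and hence in $L^1(\T)$ by (i).

(iii) Call $w$ regular if $\det P\neq0$ and the solution with $\tau=1$ has
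$w_jc_jv_2(\zeta_j)\neq0$ for all $j$. Then $F_w(\zeta_j)=w_j$, and the
residues in Eq. \eqref{eq:sharp} give $F_w^\sharp(\zeta_j)=1/w_j$.

Each of $\det P$, $w_j$, $c_j$, $v_2(\zeta_j)$ is a rational function of the
real coordinates of $\mathcal E$. For density it suffices that none of them
vanishes identically. At $w=0$ the matrix $P=P_0$ is positive definite and
$v_2\equiv1$. Near $w=0$ we have $c=P_0^{-1}g+O(\|w\|^3)$. The map
$w\mapsto P_0^{-1}g$ is complex linear and invertible, and $\mathcal E$ spans
$\C^m$ over $\C$. So neither $c_j$ nor $w_j$ vanishes identically.\qed

\subsection{Step 3: Few poles inside the circle}

Fix a data set $(z_j,\alpha_j)$ with all $\alpha_j$ finite, and apply Lemma
\ref{La:F} with $\zeta_j=z_j/R$. The perturbations of the data will range
over
\[
\Omega=\left\{\left(\Phi_+(z_j)\right)_{j=1}^m~:~\|\Phi\|_\infty\leq\gamma,~~
\Phi(\bar\zeta)=\overline{\Phi(\zeta)}\right\}\subset\mathcal E.
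\]
This set is convex, and it is compact by weak-$*$ compactness. It has
non-empty interior in $\mathcal E$, since $\Phi$ may be any small real
polynomial of degree less than $m$. For $\xi\in\Omega$ put
\[
w(\xi)=\frac{\alpha+\xi}\gamma~,\qquad\Phi^\xi(z)=\gamma F_{w(\xi)}(z/R).
\]
Call $\xi$ regular if $w(\xi)$ is. The regular points are dense in $\Omega$,
and they satisfy $\Phi^\xi(z_j)=\alpha_j+\xi_j$. Poles are always counted
with multiplicity.

\begin{Pn}\label{Pn:inside}
Assume that for every regular $\xi\in\Omega$ the function $F_{w(\xi)}$ has at
most $n$ poles in $\D$. Then there are admissible functions $S$, of degree at
most $n$, with $\max_j|S(z_j)-\alpha_j|$ arbitrarily small.
\end{Pn}

{\bf Proof :}\quad
By Lemma \ref{La:F}, $T(\xi)=\left(\Phi^\xi_+(z_j)\right)_{j=1}^m$ is a
continuous map of $\Omega$ into itself. By Brouwer's theorem it has a fixed
point $\xi^o$.

For regular $\xi$ let $S=\Phi^\xi_-$. This is a real rational function of
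degree at most $n$. It vanishes at $\infty$, and $|S|\leq1$ for $|z|\geq1$ by
Lemma \ref{La:Cauchy}(i). So $S$ is admissible. Finally,
\[
S(z_j)=\Phi^\xi(z_j)-\Phi^\xi_+(z_j)=\alpha_j+\xi_j-T(\xi)_j~,
\]
which tends to $\alpha_j$ as $\xi\to\xi^o$ through regular points.\qed

\subsection{Step 4: Few poles outside the circle}

\begin{Pn}\label{Pn:outside}
Let $m+N\leq2n+1$. Assume that for some regular $\xi\in\Omega$ the function
$F=F_{w(\xi)}$ has more than $n$ poles in $\D$. Then there is an admissible
$S$, of degree at most $n$, with
\[
\chi\left(S(z_j),\alpha_j\right)\leq12\sqrt2\,\gamma^{-2}\beta_N(K),
\qquad j=1,\ldots,m.
\]
\end{Pn}

{\bf Proof :}\quad
As $F$ has at most $m$ poles on the Riemann sphere, at most $m-n-1$ of them
lie outside $\D$. Hence
\[
\psi(z)=\gamma^{-1}F^\sharp(z/R)
\]
has at most $m-n-1$ poles in $|z|<R$. By Lemma \ref{La:F},
$|\psi|\leq\gamma^{-1}$ on $\T_R$ and $\psi(z_j)=1/(\alpha_j+\xi_j)$.

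By the definition of $\Omega$ and Lemma \ref{La:Cauchy}, we have
$|\xi_j|\leq1$, and $\xi_j=h(z_j)$ for some $h\in H^\Lambda_R$ with real
Taylor coefficients and $\|h\|_\Lambda\leq1$. Put
\[
V=\begin{pmatrix}1-h\psi\\ \psi\end{pmatrix}.
\]
Then
\begin{equation}\label{eq:V}
\frac{V_1(z_j)}{V_2(z_j)}=\alpha_j~,\qquad\|V(z_j)\|\geq\frac1{\sqrt2}~,
\qquad\|V\|_\Lambda\leq\frac3\gamma~,
\end{equation}
where the middle inequality follows from $V_1(z_j)+\xi_jV_2(z_j)=1$.

Take $B$ from Lemma \ref{La:B}, and write $V/B=U+W$ with $U=(V/B)_+$ and
$W=(V/B)_-$. The two entries of $W$ are real rational, vanish at $\infty$,
and have a common denominator of degree at most
\[
(m-n-1)+N\leq n.
\]
Since $\|V/B\|_\Lambda\leq4/\gamma$, Lemma \ref{La:Cauchy}(i) gives, with
$M=4\gamma^{-2}$,
\[
\|U(z_j)\|\leq M,\qquad\|W(z)\|\leq M\quad{\rm for}~|z|\geq1.
\]
Consequently
\[
S=\frac{W_1}{W_2+2M}
\]
is admissible and of degree at most $n$. With $e_2=(0,1)^T$, it is the ratio
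of the entries of
\[
V'=B\,(W+2Me_2)=V+B\,(2Me_2-U).
\]
The last expression shows that $V'$ is analytic at $z_j$, and that
\[
\|V'(z_j)-V(z_j)\|\leq3M\beta_N(K).
\]
If $3\sqrt2M\beta_N(K)\geq1$ there is nothing to prove. Otherwise
$V'(z_j)\neq0$, and Eqs. \eqref{eq:chi}, \eqref{eq:V} give the claim.\qed
\vskip 0.2cm

The two alternatives together yield the upper bound.

\begin{Tm}\label{Tm:upper}
Let $K\subset\C_l$ be compact and symmetric about $\R$, and let
$r=\max_{s\in K}\left|\frac{1+s}{1-s}\right|$. If $N\geq0$ and
$m+N\leq2n+1$, then
\[
E_n(m,K)\leq C\log^2\left(\frac{8(N+1)}{1-r}\right)\beta_N(K),
\]
where $C$ is an absolute constant.
\end{Tm}

{\bf Proof :}\quad
Data with some $y_j=-1$ are limits of data without this value, so we may
assume that all $\alpha_j$ are finite. The condition $m+N\leq2n+1$ persists
if there are fewer than $m$ nodes. One of Propositions \ref{Pn:inside},
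\ref{Pn:outside} applies, and we may take $C=12\sqrt2A^2$.\qed

\subsection{Step 5: Data for which no lower degree will do}

For a real polynomial $q$ of degree $d$ write $\tilde q(z)=z^dq(1/z)$. An
admissible function of degree $d$ has the form
\begin{equation}\label{eq:pq}
S=\frac pq~,\qquad\deg p\leq\deg q=d,\qquad|p|\leq|q|~~{\rm on}~\T,
\end{equation}
with $p,q$ real and coprime, and $q$ monic with all zeros in $\D$. Thus
$q/\tilde q$ is a Blaschke product, and $|p/\tilde q|\leq1$ in $\D$ by the
maximum principle.
\vskip 0.2cm

\noindent
{\bf 5a}\quad Real intervals.
\vskip 0.2cm

Let $K=[-b,-a]$ with $0<a<b$. We use Zolotarev's solution of the extremal
problem, see \cite[Sections 50, 51]{Ak} and \cite[Section 3]{BT}, where the
Zolotarev number is our $\beta_k^2$. For each $k$ there is a real Blaschke
product $Z_k$ of degree $k$, with $|Z_k|\leq\beta_k$ on $\hat K$, which takes
the values $\pm\beta_k$ alternately at $k+1$ points of $\hat K$. Moreover,
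\begin{equation}\label{eq:Zol}
\rho^k\leq\beta_k\leq2\rho^k,\qquad\cp(K)=\frac{2\mu(a/b)}{\pi^2}~,
\end{equation}
where $\mu$ is the Gr\"otzsch ring function and $\rho$ is as in Eq.
\eqref{eq:cap}.

\begin{Tm}\label{Tm:interval}
Let $K=[-b,-a]$, let $\frac{m-1}2\leq n<m$, and put $N=2n+1-m$. Then
\[
\tfrac19\,\rho^N\leq E_n(m,K)\leq C_K\log^2(N+2)\,\rho^N,
\]
where $C_K$ depends only on $K$.
\end{Tm}

{\bf Proof :}\quad
The upper bound follows from Theorem \ref{Tm:upper} and Eq. \eqref{eq:Zol}.
For the lower bound let $z_1<\cdots<z_m$ be the alternation points of
$Z_{m-1}$, and prescribe
\[
\frac1{\alpha_j}=(-1)^jt,\qquad t=\frac{\rho^N}8~.
\]
Suppose that an admissible $S=p/q$, of degree at most $n$, matches these data
within $\rho^N/9$, and put $\varphi=1/S$. As $t\leq\frac18$, both $\chi(t,0)$
and $\chi(t,2t)$ exceed $\frac89t$. Since $\varphi$ is real,
\begin{equation}\label{eq:alt}
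0<(-1)^j\varphi(z_j)<2t.
\end{equation}

Let $\eta(z)=\prod_j(z-z_j)$ and $\mathcal B=\eta/\tilde\eta$. Let $H^2$ be
the Hardy space of $\D$ with real Taylor coefficients. For a function $u$
which is real at the nodes, define a symmetric operator $\Gamma_u$ on $H^2$ by
\[
\langle\Gamma_uF,G\rangle=\sum_{j=1}^m
\frac{u(z_j)F(z_j)G(z_j)}{\mathcal B'(z_j)}~.
\]
If $u\in H^\infty$ is real, this sum equals
$\frac1{2\pi i}\int_\T uFG\mathcal B^{-1}dz$. In that case $\|\Gamma_uF\|$
is the $L^2$ norm of the part of $uF/\mathcal B$ with negative Fourier
indices, and $\|\Gamma_u\|\leq\|u\|_\infty$. The numbers $\mathcal B'(z_j)$
alternate in sign, so the choice $u=Z_{m-1}$ gives
\begin{equation}\label{eq:embed}
\sum_{j=1}^m\frac{G(z_j)^2}{|\mathcal B'(z_j)|}\leq\frac{\|G\|^2}{\beta_{m-1}}~,
\qquad G\in H^2.
\end{equation}

Let $k=m-1-n$, and let $s_{k+1}$ denote the $(k+1)$-st largest singular
value. By Eq. \eqref{eq:alt}, $\Gamma_\varphi$ is semi-definite. Estimate its
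quadratic form by Eq. \eqref{eq:embed} on the subspace $Z_kH^2$, which has
codimension $k$. The min-max principle yields
\[
s_{k+1}(\Gamma_\varphi)<\frac{2t\beta_k^2}{\beta_{m-1}}\leq8t\rho^{2k-m+1}=1.
\]

On the other hand, $\Gamma_{q/\tilde q}$ is the product of $\Gamma_\varphi$
and multiplication by $p/\tilde q$, which is a contraction. Let
$F=\nu\tilde q/\tilde\eta$, where $\nu$ is a real polynomial of degree at
most $k$. Then
\[
\frac q{\tilde q}\cdot\frac F{\mathcal B}=\frac{\nu q}\eta
\]
vanishes at $\infty$ and has all its poles in $\D$, so all its Fourier
indices are negative. Thus $\Gamma_{q/\tilde q}$ is isometric on a subspace
of dimension $k+1$. This gives
$s_{k+1}(\Gamma_\varphi)\geq s_{k+1}(\Gamma_{q/\tilde q})\geq1$, a
contradiction.\qed
\vskip 0.2cm

\noindent
{\bf 5b}\quad General compact sets.
\vskip 0.2cm

Write $[u,v]=\left|\frac{u-v}{1-u\bar v}\right|$, and for $0<\kappa<1$ let
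\[
K_\kappa=(\hat K\cap\R)\cup\{u\in\hat K~:~[u,\bar u]\geq\kappa\}.
\]
These compact sets increase to $\hat K$ as $\kappa\downarrow0$. Hence their
Green capacities $c_\kappa$ in $\D$ tend to $\cp(K)$, see
\cite[Chapter II]{La}. Below, ``symmetric'' means closed under conjugation.

\begin{La}\label{La:Fekete}
Let $c_\kappa>0$ and $0<t<\kappa$. There is a finite symmetric set
$X\subset K_\kappa$, with at least $c_\kappa\log(\kappa/t)$ elements, having
the following property. If $X'\subset X$ has $\ell\geq1$ elements and $B$ is
a Blaschke product of degree less than $\ell$, then $\max_{X'}|B|\geq t/\ell$.
\end{La}

{\bf Proof :}\quad
Among the finite symmetric subsets of $K_\kappa$, let $X$ maximize
\[
t^{-|X|}\prod_{\{u,v\}\subset X,~u\neq v}[u,v]
\prod_{u\in X,~{\rm Im}\,u>0}[u,\bar u].
\]
The maximum exists by compactness, because the factors $[u,v]$ are bounded
away from $1$ and so the expression tends to $0$ as $|X|\to\infty$.

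Let $B_Y$ denote a Blaschke product with zero set $Y$. Adding to $X$ a real
point or a conjugate pair shows that $|B_X|\leq t/\kappa$ on $K_\kappa$. By
Eq. \eqref{eq:cap}, $|X|\geq c_\kappa\log(\kappa/t)$. Removing a real point
or a conjugate pair shows that $|B_{X\setminus\{u\}}(u)|\geq t$ for all
$u\in X$. The same then holds with $X'$ in place of $X$.

If $|B|<t/\ell$ on $X'$, the function
\[
L=\sum_{u\in X'}B(u)\frac{B_{X'\setminus\{u\}}}{B_{X'\setminus\{u\}}(u)}
\]
satisfies $|L|<1=|B|$ on $\T$. Since $B-L$ vanishes on $X'$, Rouch\'e's
theorem gives $\deg B\geq\ell$.\qed

\begin{Tm}\label{Tm:degree}
Let $K\subset\C_l$ be compact, symmetric about $\R$ and of positive capacity.
Then Eq. \eqref{eq:main} holds as $\eps\to0$, uniformly in $m\geq1$. If
$K=[-b,-a]$, the remainder is $O(\log\log\log\frac1\eps)$, uniformly in $m$.
\end{Tm}

{\bf Proof :}\quad
{\em Upper bound.} By \cite{AL}, $D\leq m$. By Eq. \eqref{eq:cap}, the bound
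in Theorem \ref{Tm:upper} is at most $\eps$ for some
$N=(\cp(K)+o(1))\log\frac1\eps$, independent of $m$. Then $D\leq(m+N)/2$.
\vskip 0.2cm

{\em Lower bound.} Fix $\kappa$ with $c_\kappa>0$, and put
\[
t=\eps\log^2\tfrac1\eps~,\qquad
\ell_o=c_\kappa\log\tfrac\kappa t=(c_\kappa+o(1))\log\tfrac1\eps~.
\]
Let $\eps<\frac13$ be so small that $t<\kappa$ and $t/\ell_o>3\eps$. In the
set $X$ of Lemma \ref{La:Fekete} choose a symmetric subset $X'$ with $\ell$
elements, where
\[
\min(m,\ell_o)-2\leq\ell\leq\min(m,\ell_o).
\]
The set $\hat K$ is uncountable. So either $\hat K\cap\R$ has infinitely many
accumulation points, or $\hat K$ has infinitely many non-real ones. From
these choose a symmetric set $Y$, disjoint from $X'$, with $k$ elements, where
\[
\tfrac{m-\ell}2-2\leq k\leq\tfrac{m-\ell}2~.
\]
For $u\in Y$ choose $u^{(i)}\in\hat K\setminus\{u\}$ tending to $u$,
compatibly with conjugation. Prescribe $\alpha=\infty$ (that is, $y=-1$) on
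$X'\cup Y$, and $\alpha=0$ (that is, $y=1$) at the points $u^{(i)}$. For each
large $i$ this is a data set with at most $m$ nodes.

Assume that $E_n(m,K)\leq\eps$. Then these data are matched within $2\eps$ by
functions $p_i/q_i$ as in Eq. \eqref{eq:pq}, of degree at most $n$. Since
$2\eps/\sqrt{1-4\eps^2}\leq3\eps$,
\[
|q_i|\leq3\eps|p_i|~~{\rm on}~X'\cup Y,\qquad
|p_i(u^{(i)})|\leq3\eps|q_i(u^{(i)})|.
\]
The coefficients are bounded, so along a subsequence the degree is constant,
$p_i\to p$, and $q_i\to q$. Here $q$ is monic with all zeros in
$\overline\D$, and $|p|\leq|q|$ on $\T$. As $3\eps<1$, the two inequalities
force $p=q=0$ on $Y$.

Divide $p$ and $q$ by $\prod_{u\in Y}(z-u)$. Divide also by the factors of
$q$ vanishing on $\T$, which divide $p$ because $|p|\leq|q|$ there. The
quotients $p_o,q_o$ satisfy $|q_o|\leq3\eps|p_o|$ on $X'$, and
$|p_o|\leq|\tilde q_o|$ in $\D$. Thus $q_o/\tilde q_o$ is a Blaschke product
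of degree at most $n-k$, bounded by $3\eps$ on $X'$. By Lemma
\ref{La:Fekete}, or trivially if $\ell=0$, we have $n-k\geq\ell$. Hence
\[
D(m,\eps,K)\geq k+\ell\geq\min\left\{m,\frac{m+\ell_o}2\right\}-3.
\]
The restrictions on $\eps$ did not involve $m$. Letting $\eps\to0$ and then
$\kappa\to0$ proves Eq. \eqref{eq:main}.
\vskip 0.2cm

{\em Intervals.} By Eq. \eqref{eq:Zol}, in the upper bound one may take
$N=\cp(K)\log\frac1\eps+O(\log\log\log\frac1\eps)$. Conversely, let $n<m$ and
$E_n(m,K)\leq\eps<\frac19$. Theorem \ref{Tm:interval} gives
$E_n(2n+1,K)\geq\frac19$, so $m<2n+1$. A second application gives
$2n+1-m\geq\cp(K)\log\frac1{9\eps}$.\qed

\section{Examples and Concluding remarks}

\noindent
{\bf A.}\quad
Let $K=[-10,-1]$. By Eq. \eqref{eq:Zol}, $\frac12\cp(K)\approx0.374$. To
leading order, the worst case degree starts at $\frac m2$ and grows by about
$0.86$ for each decimal digit of accuracy, until it reaches $m$.
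\vskip 0.2cm

\noindent
{\bf B.}\quad
When the data are samples of a rational function of low degree, there is an
explicit solution. It is akin to the realization of an arbitrary rational
impedance with a single negative resistor \cite{CY}, that resistor now being
replaced by a passive imitation.

\begin{Pn}\label{Pn:function}
Let $g$ be a real rational function of degree $k$, and let $B$ be a real
Blaschke product of $\C_l$ of degree $N$. There is a positive real $f$, of
degree at most $k+N$, with
\[
\chi\left(f(s),g(s)\right)\leq\sqrt2\,|B(s)|,\qquad s\in\C_l~.
\]
\end{Pn}

{\bf Proof :}\quad
We may assume that $g$ is not positive real. Write $g=p/q$ with $p,q$ real
and coprime, and put $v=(p,q)^T$. Let $\sigma$ be a real polynomial of degree
$k$, with all zeros in $\C_l$, such that
\[
\sigma(s)\sigma(-s)=p(s)p(-s)+q(s)q(-s).
\]
Then $\|v\|=|\sigma|$ on $i\R$, so $\|v\|\leq|\sigma|$ in $\C_r$ by the
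maximum principle. For $s\in\C_l$ it follows that
\[
|\sigma(s)\sigma(-s)|\leq\|v(s)\|\,\|v(-s)\|\leq\|v(s)\|\,|\sigma(-s)|,
\]
and so $|\sigma(s)|\leq\|v(s)\|$. Put
\[
f=\frac{p+B\sigma}{q+B\sigma}~.
\]
The denominator is not identically zero, as otherwise $p\equiv0$. The degree
is at most $k+N$. In $\C_r$ we have
$|p-q|+|p+q|\leq2\|v\|\leq2|B\sigma|$, whence $|f-1|\leq|f+1|$. So $f$ is
positive real. The estimate follows from Eq. \eqref{eq:chi} where
$\sqrt2|B|<1$, and is trivial elsewhere.\qed
\vskip 0.2cm

Applied to an unconstrained interpolating function of degree
$\lfloor m/2\rfloor$, this gives an error of order $\beta_N(K)$ in degree
$\lfloor m/2\rfloor+N$. Theorem \ref{Tm:upper} halves the second term, at the
cost of a logarithmic factor in the error.
\vskip 0.2cm

{\bf Concluding remarks}
\vskip 0.2cm

\noindent
1.\quad Theorem \ref{Tm:upper} does not require positive capacity, so $K$ may
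be the set of nodes itself. The lower bounds concern the worst nodes in $K$.
They are not claimed for every configuration.
\vskip 0.2cm

\noindent
2.\quad The data used in Step 5b take only the values $1$ and $-1$. Hence Eq.
\eqref{eq:main} remains true for this restricted class of data.
\vskip 0.2cm

\noindent
3.\quad The factor $\log^2(N+2)$ comes from Lemma \ref{La:Cauchy}, once in
each alternative. We do not know whether it can be removed. If it can, the
remainder for an interval in Theorem \ref{Tm:degree} is bounded.
\vskip 0.2cm

\noindent
4.\quad The construction in \cite{AL} is explicit, whereas Step 3 rests on
Brouwer's theorem. We have not given an efficient algorithm attaining the
degree in Eq. \eqref{eq:main}.

\end{document}
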